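# Limits of Estimating Rényi Entropy Functionals from ε-Close Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of Rényi entropy functionals that count $\epsilon$-close records use the data only through the graph of $\epsilon$-close pairs. We prove lower bounds for every estimator based on this graph. We consider functionals of integer order $r\ge2$, two samples of comparable size with $n$ records in total, $\alpha$-Hölder densities on $\mathbb R^d$ with $0<\alpha\le2$, and the Euclidean or maximum distance. For large $n$ and small $\epsilon$, the minimax error has order
$$\min\{1,\ \epsilon^{\alpha\min(2,r-1)}+n^{-1/2}+(n^r\epsilon^{d(r-1)})^{-1/2}\}$$
if $r\le3$, or $d=1$, or the maximum distance is used, or $n\epsilon^d$ is polynomially small. Counts of stars and cliques attain this order. For all $r$ and $d$, the known sufficient condition for consistency is necessary for uniform consistency. The formula does not extend to the remaining case: for the Euclidean distance, $d\ge2$ and fixed small $\epsilon$, the error as $n\to\infty$ has order $\epsilon^{(r-1)\alpha}$.

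## 1 Introduction

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be two independent i.i.d. samples of records in $\mathbb R^d$ with densities $p_X$ and $p_Y$, and put $n:=n_1+n_2$. For integers $r_1\ge1$, $r_2\ge0$ with $r:=r_1+r_2\ge2$, the *Rényi entropy functional* and the associated entropy are
$$q_{\mathbf r}:=\int p_X^{r_1}p_Y^{r_2},\qquad h_{\mathbf r}:=\frac{\log q_{\mathbf r}}{1-r}.$$
Extending Leonenko and Seleznjev (2010), Källberg, Leonenko and Seleznjev (2011) estimate $q_{\mathbf r}$ by counting $\epsilon$-close records. They prove consistency when $\epsilon\to0$ and $n\epsilon^{d(1-1/r)}\to\infty$. For $\alpha$-Hölder densities, $0<\alpha\le2$, they obtain the rate $n^{-\alpha/(2\alpha+d(1-1/r))}$ if $\alpha\le d/2$, and $n^{-1/2}$ if $\alpha>d/2$.

Their estimator needs no coordinates. It depends only on the *match graph* $G$, whose vertices are the $n$ labelled records and whose edges are the $\epsilon$-close pairs. In database terms, $G$ is the list of index pairs returned by approximate joins. We ask how accurately any function of $G$ can estimate $q_{\mathbf r}$.

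When coordinates are observed, the benchmark for compactly supported densities is $n^{-1/2}+n^{-4\alpha/(4\alpha+d)}$; see Bickel and Ritov (1988), Birgé and Massart (1995), and Kerkyacharian and Picard (1996). Goldenshluger and Lepski (2020) treat integer norms on $\mathbb R^d$, using a bias-corrected kernel statistic that needs coordinates. For $r=2$ and an $L_2$-Hölder condition with $\alpha\le1$, Källberg and Seleznjev (2012) show that the count estimator has bias $O(\epsilon^{2\alpha})$, as in Giné and Nickl (2008). They leave open the optimality of the rates and the choice of $\epsilon$. Work on inference from geometric graphs includes recovery of positions and distances (Dani et al., 2021, Huang et al., 2026) and of the dimension. For the latter, Atamanchuk et al. (2023) use paths and triangles and find the threshold $n^3\epsilon^{2d}\to\infty$.

In this paper we find the minimax error for each small $\epsilon$, up to constants, provided that $r\le3$, or $d=1$, or the distance is the maximum distance, or the graph is polynomially sparse. In these cases, below the root-$n$ smoothness threshold, the error exceeds the Birgé–Massart bound by a power of $n$. We also show that dense Euclidean graphs with $d\ge2$ and $r\ge4$ behave differently.

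We use the following notation. The Euclidean norm is $|\cdot|$. Two records are $\epsilon$-close if $\|x-y\|\le\epsilon$, where $\|\cdot\|$ is the Euclidean or the maximum norm. For $\alpha\le1$ put $[p]_\alpha:=\sup|p(x)-p(y)|/|x-y|^\alpha$, and for $1<\alpha\le2$ put $[p]_\alpha:=[\nabla p]_{\alpha-1}$. Let $\mathcal H$ be the class of densities on $\mathbb R^d$ with $[p]_\alpha\le L$, as in Källberg et al. (2011). The minimax risk is
$$R(n,\epsilon):=\inf_T\sup_{p_X,p_Y\in\mathcal H}\mathrm E\,|T(G)-q_{\mathbf r}|.$$
We assume $n_1,n_2\ge\kappa n$ for a fixed $\kappa>0$. All statements concern $n\ge n_0$ and $0<\epsilon\le\epsilon_0$. The positive constants $c,C,n_0,\epsilon_0$, and those implicit in $\asymp$, depend only on $d,r,\alpha,L,\kappa$, and on $\gamma$ where it appears.

To define the estimators, consider three functions of $(x_1,\dots,x_r)$:

- the number of $i\le r_1$ such that $x_i$ is $\epsilon$-close to all the other points;
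- the number of all $i\le r$ with this property (stars);
- the indicator that all pairs are $\epsilon$-close (cliques).

Divide each by its integral over $x_2,\dots,x_r$, and call the resulting kernels $\tilde W$, $W_S$ and $W_K$. Let $Q(W)$ be the average of $W$ over all tuples of $r_1$ distinct $X$-records followed by $r_2$ distinct $Y$-records. Then $Q(\tilde W)$ is the estimator of Källberg et al. (2011). Put
$$m_S:=\epsilon^{-2}\int|x_2|^2\,W_S(0,x_2,\dots,x_r)\,dx_2\cdots dx_r,$$
and define $m_K$ likewise. These numbers do not depend on $\epsilon$, and we show below that $m_K<m_S$ for $r\ge3$. Set
$$Q^*:=\begin{cases}Q(\tilde W),& r=2\text{ or }\alpha\le1,\\[1mm] \dfrac{m_SQ(W_K)-m_KQ(W_S)}{m_S-m_K},&\text{otherwise.}\end{cases}$$

Section 2 states the results, Section 3 discusses their consequences, and Section 4 gives the proofs.

## 2 Main Results

### 2.1 Upper and Lower Bounds

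Let $\beta:=\alpha$ if $r=2$ and $\beta:=2\alpha$ if $r\ge3$. Write
$$s(n,\epsilon):=n^{-1/2}+(n^r\epsilon^{d(r-1)})^{-1/2},\qquad \Psi(n,\epsilon):=\min\{1,\ \epsilon^\beta+s(n,\epsilon)\}.$$

**Theorem 1.** *For $p_X,p_Y\in\mathcal H$,*
$$|\mathrm EQ^*-q_{\mathbf r}|\le C\epsilon^\beta,\qquad \mathrm{Var}(Q^*)\le Cs(n,\epsilon)^2.$$
*Moreover, $R(n,\epsilon)\le C\Psi(n,\epsilon)$.*

The next theorem is our main result.

**Theorem 2.** *(i) For both distances,*
$$R(n,\epsilon)\ge c\min\{1,\ \epsilon^{(r-1)\alpha}+s(n,\epsilon)\}.$$
*(ii) For both distances, $r\ge3$ and every fixed $\gamma>0$,*
$$R(n,\epsilon)\ge c\,\epsilon^{2\alpha}\,(1+n^{1+\gamma}\epsilon^d)^{-(r-3)}.$$
*(iii) If $d=1$ or the maximum distance is used, then $R(n,\epsilon)\ge c\,\epsilon^{2\alpha}$.*

### 2.2 Minimax Rates

Consider the conditions

- (a) $r\le3$;
- (b) $d=1$, or the maximum distance is used;
- (c) $n\epsilon^d\le n^{-\gamma}$ for a fixed $\gamma>0$.

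**Theorem 3.** *(i) For $\epsilon=\epsilon(n)$, we have $R(n,\epsilon)\to0$ if and only if $\epsilon\to0$ and $n\epsilon^{d(1-1/r)}\to\infty$.*

*(ii) Under any one of (a), (b), (c), we have $R(n,\epsilon)\asymp\Psi(n,\epsilon)$. Without these conditions, $R(n,\epsilon)=n^{o(1)}\Psi(n,\epsilon)$ whenever $n\epsilon^d\le n^{o(1)}$.*

*(iii) Under (a) or (b),*
$$\inf_{\epsilon\le\epsilon_0}R(n,\epsilon)\asymp n^{-1/2}+n^{-r\beta/(2\beta+d(r-1))}.$$
*This order is attained by $Q^*$ with $\epsilon=n^{-r/(2\beta+d(r-1))}$.*

**Remark.** For $r\ge3$ under (b) or (c), the lower bound uses only pairs $p_X=p_Y$ supported in a fixed bounded set. It therefore holds for that subclass. It also holds for $h_{\mathbf r}$, since $q_{\mathbf r}\asymp1$ for these pairs. The bound $\epsilon^{(r-1)\alpha}$ uses supports of growing volume, so the value $\beta=\alpha$ for $r=2$ does not conflict with Källberg and Seleznjev (2012).

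### 2.3 Dense Euclidean Graphs

**Theorem 4.** *Let $d\ge2$, let the distance be Euclidean, and fix $\epsilon\le\epsilon_0$. Then*
$$c\,\epsilon^{(r-1)\alpha}\le\liminf_{n\to\infty}R(n,\epsilon)\le\limsup_{n\to\infty}R(n,\epsilon)\le C\epsilon^{(r-1)\alpha}.$$

Hence $R\asymp\Psi$ holds uniformly in $(n,\epsilon)$ exactly when (a) or (b) holds. When both fail and $n\epsilon^d$ grows polynomially, we do not determine the order of $R$ in general.

## 3 Applications and Examples

### 3.1 Estimation from Approximate Joins

Suppose that a database releases only the matching index pairs at one prescribed tolerance. Under (a) or (b), some tolerance permits root-$n$ estimation over $\mathcal H$ if and only if
$$\alpha\ge d/2\quad(r=2),\qquad \alpha\ge d/4\quad(r\ge3).$$
Thus the threshold $d/2$ of Källberg et al. (2011) cannot be lowered for quadratic functionals, while it can be halved for higher orders.

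Under the same conditions, their estimator is rate optimal for $r=2$ or $\alpha\le1$ once $\epsilon$ is chosen as in Theorem 3. For $r\ge3$ and $\alpha>1$ its worst-case bias stays at order $\epsilon^2$, and the clique count removes this term.

### 3.2 Comparison of Rates

**Example 1.** The table lists exponents $e$ in the rate $n^{-e}$, for the Euclidean distance.

| $r$ | $d$ | $\alpha$ | Källberg et al. (2011) | Best possible from $G$ |
|---|---|---|---|---|
| 2 | 4 | 1 | 1/4 | 1/3 |
| 3 | 1 | 1/8 | 3/22 | 3/10 |
| 3 | 8 | 2 | 3/14 | 1/2 |

**Example 2.** Consider $\int p_X^3$ for densities on a sufficiently long fixed interval, with $\alpha<1/4$. With coordinates, the optimal rate is $n^{-4\alpha/(4\alpha+1)}$ (Kerkyacharian and Picard, 1996). By Theorem 3 and the Remark, the optimal rate from $G$ is $n^{-3\alpha/(2\alpha+1)}$, which is slower by a power of $n$.

## 4 Proofs

Put $N:=n\epsilon^d$. If $p\in\mathcal H$ and $\alpha>1$, then $0\le p(x)-t|\nabla p(x)|+Lt^\alpha$ for all $t>0$. Therefore
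$$|\nabla p|\le Cp^{1-1/\alpha},\quad\text{and } p^{1/\alpha}\text{ is Lipschitz with constant }C.\tag{1}$$
Since $\int p=1$, it follows that $\mathcal H$ is uniformly bounded. For $\alpha\le1$ this follows directly from the Hölder condition. We also use the elementary implication
$$|\nabla^jg|\le H\epsilon^{-j}\ \ (j=0,1,2)\quad\Longrightarrow\quad[g]_\alpha\le CH\epsilon^{-\alpha}.\tag{2}$$

**Lemma 1.** *Let $f_1,\dots,f_r\in\mathcal H$ and $\Lambda(v):=\int\prod_if_i(x+v_i)\,dx$, where $v=(0,v_2,\dots,v_r)$. Then*
$$|\Lambda(v)+\Lambda(-v)-2\Lambda(0)-D(v)|\le C|v|^\beta$$
*for a quadratic form $D$. If $r=2$ or $\alpha\le1$, one can take $D=0$.*

*Proof:* For $r=2$, bound the second difference of $f_2$ by $C|v|^\alpha$ and integrate against $f_1$.

Let $r\ge3$. Write $\Delta_ug:=g(\cdot+u)-g$. Let $F(x)$ be the sum of $f_i(x+u)$ over all $i$ and all $u\in\{0,\pm v_2,\dots,\pm v_r\}$. Then $\int F^{r-2}\le C$.

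If $\alpha\le1$, put $\sigma=\alpha$ and $g_i=f_i$. If $\alpha>1$, put $\sigma=\alpha-1$, let $g_i$ be a first partial derivative of $f_i$ for two indices, and let $g_i=f_i$ for the others. Give a density the weight $w_i=1$ and a derivative the weight $w_i=\sigma/\alpha$. For the shifts $u$ above,
$$|g_i(\cdot+u)|\le CF^{w_i},\qquad|\Delta_ug_i|\le C|v|^\sigma F^{w_i-\sigma/\alpha}.\tag{3}$$
This follows from the Hölder condition and (1). For a density with $\alpha>1$, use $|\Delta_uf_i|\le C\min(F,|v|F^{1-1/\alpha})$. In both cases $\sum_iw_i-2\sigma/\alpha=r-2$.

Define $\Lambda_g$ like $\Lambda$, with $g_i$ in place of $f_i$. Expand $\Lambda_g(\pm v)$ by writing $g_i(\cdot\pm v_i)=g_i+\Delta_{\pm v_i}g_i$. The terms with one difference combine into
$$\int(\Delta_{v_i}g_i+\Delta_{-v_i}g_i)\prod_{l\ne i}g_l=-\int\Delta_{v_i}g_i\ \Delta_{v_i}\Big(\prod_{l\ne i}g_l\Big).$$
After the last difference is telescoped, every term other than $2\Lambda_g(0)$ contains at least two differences. So (3) gives
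$$|\Lambda_g(v)+\Lambda_g(-v)-2\Lambda_g(0)|\le C|v|^{2\sigma}\int F^{r-2}\le C|v|^{2\sigma}.\tag{4}$$
This settles $\alpha\le1$.

For $\alpha>1$ let $\lambda(t):=\Lambda(tv)$. Differentiate once, substitute $x\mapsto x-tv_i$ in the term containing $\nabla f_i$, and differentiate again. This gives
$$\lambda''(t)=\sum_{i\ne j}\int(v_i\cdot\nabla f_i)\big((v_j-v_i)\cdot\nabla f_j\big)\prod_{l\ne i,j}f_l,$$
where the function with index $l$ is evaluated at $x+tv_l$. Each integrand is a density times bounded continuous factors, so Fubini's theorem justifies the differentiations. By (4), $|\lambda''(t)+\lambda''(-t)-2\lambda''(0)|\le C|v|^{2\alpha}$ for $|t|\le1$. Integrating twice proves the lemma with $D(v)=\lambda''(0)$. $\square$

*Proof of Theorem 1:* We first check that $m_K<m_S$ for $r\ge3$. Let $m_0:=\mathrm E|V|^2$ with $V$ uniform in the unit ball. Considering the possible centres of a star gives $m_S=(2-2/r)m_0>m_0$. Under $W_K(0,\cdot)$ the density of $x_2$ is a marginal of the uniform law on a convex set, so it is log-concave. It is supported in the $\epsilon$-ball. In the Euclidean case it is radial, hence radially non-increasing, and $m_K\le m_0$. For the maximum distance, apply this argument to each coordinate.

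Let $W$ be the kernel of $Q^*$. It is even and translation invariant, and $W(0,\cdot)$ has integral one. It is bounded by $C\epsilon^{-d(r-1)}$ and vanishes on tuples of diameter greater than $2\epsilon$. Take for $f_1,\dots,f_r$ the $r_1$ copies of $p_X$ and $r_2$ copies of $p_Y$. Lemma 1 gives
$$\mathrm EQ^*=\int W(v)\Lambda(v)\,dv=q_{\mathbf r}+\tfrac12\int W(v)D(v)\,dv+O(\epsilon^\beta).$$
In the corrected case $W$ is symmetric in its arguments, so the choice of coefficients gives $\int|v_i-v_j|^2W=0$ for all $i,j$. As $v_1=0$, this implies $\int(v_i\cdot v_j)W=0$. Invariance under permutations and sign changes of the coordinates then gives $\int v_iv_j^{\mathsf T}W=0$. Hence $\int WD=0$, and the bias bound follows.

(For $\tilde W$ and $p_X=p_Y=p$, the same calculation shows that $\int\tilde WD$ is a negative multiple of $\epsilon^2\int p^{r-2}|\nabla p|^2$. This is the term mentioned in Section 3.1.)

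For the variance we argue as in Källberg et al. (2011). Pairs of tuples sharing $k\ge1$ records form a fraction $O(n^{-k})$ of all pairs. The covariance for such a pair is at most $C\epsilon^{-2d(r-1)}\epsilon^{d(2r-k-1)}$ in absolute value. Thus $\mathrm{Var}(Q^*)\le Cn^{-1}\sum_{k=1}^rN^{1-k}\le Cs(n,\epsilon)^2$. Finally, the estimator $0$ has bounded risk, so $R\le C\Psi$. $\square$

All lower bounds use $p_X=p_Y$ and Le Cam's testing argument in the following form. Suppose that $q_{\mathbf r}\le q$ under one prior and $q_{\mathbf r}\ge q+\delta$ under another, each with probability at least $7/8$. If the two laws of $G$ are within total variation distance $1/2$, then $R\ge\delta/16$.

We begin with a smooth family whose lower-order power integrals agree. Such moment matching is familiar for discrete distributions (Valiant, 2011, Acharya et al., 2017). Here it is arranged so that the laws of small match graphs also agree exactly.

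Choose a smooth compactly supported $f\ge0$ on $\mathbb R$ that equals $j+1$ on an interval $I_j$, $j=0,\dots,r$, and is at least $1$ on the convex hull of these intervals. Put $\lambda_j:=(-1)^{r-j}\binom rj$, so that
$$\sum_j\lambda_j(j+1)^k=0\quad(0\le k<r),\qquad\sum_j\lambda_j(j+1)^r=r!.\tag{5}$$
For small $t$, obtain $f_t$ by changing the length of $I_j$ by $t\lambda_j$ and translating the intermediate pieces of the graph of $f$. Since $\sum\lambda_j=0$, nothing changes outside the hull. Define the density
$$p_t(x)\propto f_t(x^{(1)}/\ell)\prod_{j=2}^df(x^{(j)}/\ell),$$
with a fixed $\ell$ so large that $[p_t]_\alpha\le L/2$. By (5), the normalizing constant is independent of $t$, and $\int p_t^r-\int p_0^r=ct$. The functions $p_t$ and $\partial_tp_t$ are uniformly bounded and have a common bounded support. All $p_t$ equal the same constant $w_0>0$ on a fixed cube.

For $p_X=p_Y=p_t$, the labelling of $G$ is uniform given its isomorphism class, so we may work with isomorphism classes. Let $\Gamma(x)$ be the match graph of a tuple $x$. Let $\Phi_l$ be its law for $l$ independent records from $p_t$. For signed measures on graphs, $*$ denotes convolution under disjoint union, $\|\mu\|_1$ the sum of the absolute masses, and $\bar\mu$ the total mass.

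For a connected graph $g$ on $m$ vertices define $\rho_m(g)$ by
$$m!\,\epsilon^{d(m-1)}\rho_m(g):=\mathrm{vol}\{(x_2,\dots,x_m):\Gamma(0,x_2,\dots,x_m)\cong g\},$$
where $\rho_1$ is the unit mass at the one-vertex graph. There are $m^{m-2}$ labelled trees on $m$ vertices, so $\|\rho_m\|_1\le C^m$.

The next lemma says that one additional small component is hard to detect.

**Lemma 2.** *Let $N\le1$, $1\le m\le\lceil\log n\rceil$ and $n/2\le l\le n$. If $|\mu|\le\rho_m$, then*
$$\|\mu*\Phi_{l-m}-\bar\mu\,\Phi_l\|_1\le C^m(nN^{m-1})^{-1/2}.$$

*Proof:* Take $l$ records with graph $G_l$, and let $G'$ be the graph of the last $l-m$ of them. Let $Z_g$ be the conditional probability, given those $l-m$ records, that the first $m$ form a component isomorphic to $g$.

We bound $\mathrm EZ_g$ from below by placing the first record in the middle half of the cube where $p_t=w_0$. The whole component then lies in the cube, since $m\epsilon\to0$. The other records avoid its $\epsilon$-neighbourhood with probability at least $(1-Cm\epsilon^d)^n\ge c^m$. Hence
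$$\tau(g):=\binom lm\mathrm EZ_g\ge c^m\,nN^{m-1}\rho_m(g).$$
So $\mu=h\tau$ for a function $h$ with $|h|\le H:=C^m/(nN^{m-1})$.

Let $S$ be the sum of $h$ over the components of $G_l$ with $m$ vertices. Then $\mathrm ES=\bar\mu$, and for every function $|\varphi|\le1$ on graphs,
$$\mathrm E[\varphi(G_l)S]=\binom lm\sum_gh(g)\,\mathrm E[\varphi(g\sqcup G')Z_g].$$
Replacing $S$ and $Z_g$ by their means shows that the norm in the lemma is at most
$$\mathrm{Var}(S)^{1/2}+H\binom lm\sum_g\mathrm{Var}(Z_g)^{1/2}.\tag{6}$$

We use the Efron–Stein inequality: $\mathrm{Var}(S)\le\sum_i\mathrm E(S-S_i)^2$ whenever $S_i$ does not depend on record $i$ (Boucheron et al., 2013, Theorem 3.1).

A record has at most $C$ pairwise non-adjacent neighbours, so deleting it changes $S$ by at most $CH$. A change occurs only if the record belongs to a tree with $m$ vertices in $G_l$. This has probability at most $\binom n{m-1}m^{m-2}(C\epsilon^d)^{m-1}\le C^mN^{m-1}$. Thus $\mathrm{Var}(S)\le C^mH^2nN^{m-1}$.

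Deleting one of the last $l-m$ records changes $Z_g$ only through placements of $g$ that come within $\epsilon$ of it. The change is at most $C^mm!\,\epsilon^{dm}\rho_m(g)$. The second term in (6) is therefore at most $C^mH\sqrt n\,N^m\le C^mn^{-1/2}$. $\square$

*Proof of Theorem 2(i):* We obtain the three terms separately.

*The term $\epsilon^{(r-1)\alpha}$.* Let $b$ be a smooth density supported in $\{\|x\|\le1/2\}$. Take $M=\lceil C\epsilon^{-d-\alpha}\rceil$ centres $z_j$ at mutual distances greater than $3\epsilon$, and consider the two densities
$$\frac1{M\eta^d}\sum_jb\Big(\frac{x-z_j}\eta\Big),\qquad\eta\in\{\epsilon,\epsilon/2\}.$$
By (2), both lie in $\mathcal H$ if $C$ is large. Under either one, $G$ is obtained by assigning the records independently and uniformly to $M$ disjoint cliques. The two values $(M\eta^d)^{1-r}\int b^r$ of $q_{\mathbf r}$ differ by at least $c\epsilon^{(r-1)\alpha}$.

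*The term $n^{-1/2}$.* Since $|p_t-p_0|\le C|t|p_0$, we have $\chi^2(p_t,p_0)\le Ct^2$. Taking $t=cn^{-1/2}$ gives the bound.

*The term $(nN^{r-1})^{-1/2}$.* By the previous step we may assume that $N$ is below a small constant. It suffices to prove, with a dot denoting $\partial_t$, that
$$\|\dot\Phi_n\|_1\le C\big(1+(nN^{r-1})^{1/2}\big).\tag{7}$$
Indeed, we can then compare $p_0$ with $p_t$ for $t=c/(1+(nN^{r-1})^{1/2})$.

We use the Mayer expansion. For a tuple $x$, let $\pi$ range over the partitions of its indices into blocks that span connected subgraphs. Let $\Gamma_\pi(x)$ be the disjoint union of these subgraphs. Let $\chi_{BB'}$ indicate that an edge joins the blocks $B$ and $B'$. Then
$$\delta_{\Gamma(x)}=\sum_\pi\delta_{\Gamma_\pi(x)}\prod_{\{B,B'\}\subset\pi}(1-\chi_{BB'}),\tag{8}$$
because only the partition into components contributes. Define
$$u(x):=\sum_\pi c_\pi(x)\,\delta_{\Gamma_\pi(x)},\qquad c_\pi(x):=\sum_J\prod_{BB'\in J}(-\chi_{BB'}),$$
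where $J$ ranges over the connected graphs with vertex set $\pi$. Put $U_k:=\int u(x_1,\dots,x_k)\prod_ip_t(x_i)\,dx$.

Expand the product in (8) as a sum over graphs on $\pi$, and group the blocks by the components of that graph. By independence, $\Phi_n$ is the sum of $U_{|A_1|}*\dots*U_{|A_j|}$ over all partitions $\{A_1,\dots,A_j\}$ of $\{1,\dots,n\}$. Consequently
$$\dot\Phi_n=\sum_{k=1}^n\binom nk\dot U_k*\Phi_{n-k}.\tag{9}$$
This identity holds for every $n\ge1$. Taking total masses and using induction shows that each $\dot U_k$ has total mass zero.

Next, $\dot U_k=0$ for $k<r$. The function $u$ is translation invariant and vanishes unless $\Gamma(x)$ is connected. So it is enough that $\int\prod_{i\le k}p_t(x+v_i)\,dx$ be constant in $t$ for fixed $\|v_i\|\le r\epsilon$. These shifts are much shorter than the plateaux. The integral therefore changes by a multiple of $t\sum_j\lambda_j(j+1)^k$, which vanishes by (5).

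For larger $k$ we use the tree-graph inequality of Penrose (1967). It states that $|c_\pi|\le\sum_T\prod_{BB'\in T}\chi_{BB'}$, where $T$ ranges over the trees on $\pi$. Let the block sizes be $m_1,\dots,m_b$. Describe each block by its first point and its shape. For given shapes and a given position of $B$, the positions of $B'$ with $\chi_{BB'}=1$ have volume at most $C|B||B'|\epsilon^d$. By Cayley's formula,
$$\sum_T\prod_{ij\in T}m_im_j=k^{b-2}m_1\cdots m_b\le C^kb!.$$
Also, $\partial_t\prod_ip_t(x_i)$ is bounded by $C^k$ and vanishes unless all $x_i$ lie in a fixed bounded set.

Integrate over positions along each tree, and then over shapes. There are $k!/\prod m_i!$ ordered partitions with the given sizes, and each partition has $b!$ orderings. We obtain
$$\binom nk|\dot U_k|\le C^k\,nN^{k-1}\sum_{m_1+\dots+m_b=k}\rho_{m_1}*\dots*\rho_{m_b},\tag{10}$$
where the sum is over the $2^{k-1}$ compositions of $k$.

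By (10), the terms of (9) with $k>\lceil\log n\rceil$ have total norm at most $n\sum_{k>\lceil\log n\rceil}C^kN^{k-1}\le C$.

Let $r\le k\le\lceil\log n\rceil$. By (10), $\binom nk\dot U_k$ is a sum of point masses $\delta_{g_1\sqcup\dots\sqcup g_b}$ with coefficients bounded in absolute value by $C^knN^{k-1}\prod_i\rho_{m_i}(g_i)$. The coefficients sum to zero. In (9) we may therefore replace $\delta_{g_1\sqcup\dots\sqcup g_b}*\Phi_{n-k}$ by
$$\delta_{g_1\sqcup\dots\sqcup g_b}*\Phi_{n-k}-\Phi_n=\sum_{i=1}^b\delta_{g_1\sqcup\dots\sqcup g_{i-1}}*\big(\delta_{g_i}*\Phi_{l_i-m_i}-\Phi_{l_i}\big),$$
where $l_i:=n-m_1-\dots-m_{i-1}$. In the $i$th term, sum first over $g_i$ and apply Lemma 2. Since $m_i\le k$ and $N\le1$, the $k$th term of (9) has norm at most $C^k(nN^{k-1})^{1/2}$. For small $N$ the sum over $k\ge r$ is at most $C(nN^{r-1})^{1/2}$. This proves (7). $\square$

For part (ii), let $\mathcal U$ be the space of smooth functions with integral zero and support in the unit ball. A *polynomial* on $\mathcal U$ is a finite sum of functionals $\int\psi(x_1,\dots,x_k)\prod_iu(x_i)\,dx$ with $k\ge0$ and bounded measurable $\psi$.

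**Lemma 3.** *Let $\mathcal V$ be a finite-dimensional space of polynomials. There are a finite set $\mathcal U_0\subset\mathcal U$ and $a_0,c_0>0$ such that, for each $0<a\le a_0$, two probability laws on $\mathcal U_0$ satisfy*
$$\mathrm E_+P(au)=\mathrm E_-P(au)\quad(P\in\mathcal V),\qquad\mathrm E_+\|u\|_2^2-\mathrm E_-\|u\|_2^2\ge c_0.$$

*Proof:* We may assume that $\mathcal V$ contains the constants. Choose a basis $P_1,\dots,P_m$ adapted to the filtration of $\mathcal V$ by order of vanishing at $0$. The lowest-degree homogeneous parts $P_i^\circ$, of degrees $k_i$, are then linearly independent.

The functional $P_0^\circ(u):=\|u\|_2^2$ is not in their span. Otherwise, by homogeneity, it would be a quadratic form with bounded kernel, and would tend to zero along weakly null sequences in $L_2$. This fails for the sequence $j^{-1}\partial_1(b(x)\sin jx^{(1)})$, with $b$ as above.

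Hence there are $u_0,\dots,u_m\in\mathcal U$ for which the matrix $(P_i^\circ(u_j))_{0\le i,j\le m}$ is invertible. As $a\to0$, we have $a^{-k_i}P_i(au_j)\to P_i^\circ(u_j)$. So for small $a$ the system
$$\sum_j\nu_j\|u_j\|_2^2=1,\qquad\sum_j\nu_jP_i(au_j)=0\quad(1\le i\le m)$$
has a solution bounded uniformly in $a$. Since $\mathcal V$ contains the constants, $\sum_j\nu_j=0$. The normalized positive and negative parts of $\nu$ are the required laws. $\square$

*Proof of Theorem 2(ii):* Put $A:=(1+n^{1+\gamma}\epsilon^d)^{-1}$. If $A<\epsilon^\alpha$, the claim follows from (i). So assume $A\ge\epsilon^\alpha$.

The density $w(x):=Ap_0(A^{1/d}x)$ has $[w]_\alpha\le L/2$ and equals $Aw_0$ on a cube of volume $c/A$. Let $K:=\lceil2/\gamma\rceil$. Place in the cube $M\asymp(A\epsilon^d)^{-1}\ge n$ disjoint balls of radius $(K+2)\epsilon$, with centres $z_l$. Divide each ball into the *core* $\{\|x-z_l\|\le\epsilon\}$ and the *shells* $\{j\epsilon<\|x-z_l\|\le(j+1)\epsilon\}$, $1\le j\le K+1$. Consider
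$$p(x):=w(x)+Aw_0\,a\sum_{l=1}^Mu_l\Big(\frac{x-z_l}\epsilon\Big),\qquad a:=c_1\epsilon^\alpha/A,\quad u_l\in\mathcal U.$$

Assign at most $K$ labelled records to the core and shells of ball $l$. Given this assignment, the probability that they form a specified graph is a polynomial in $au_l$. By scaling, these polynomials form a finite family independent of $n$, $\epsilon$ and $A$. Apply Lemma 3 to their span, and define two priors by drawing the $u_l$ independently from either law. For small $c_1$, we have $p\in\mathcal H$ by (2).

Since $\int u_l=0$,
$$\int p^r=\int w^r+(Aw_0)^r\epsilon^d\sum_l\Big(\tbinom r2a^2\|u_l\|_2^2+O(a^3)\Big).$$
For small $c_1$, the prior means differ by at least $cM\epsilon^dA^ra^2\asymp A^{r-3}\epsilon^{2\alpha}$. The prior standard deviations are smaller than this by a factor $O(M^{-1/2})$.

Now condition on the assignment of all records to cores, shells and the exterior. This assignment is independent of the $u_l$ and has the same law under both priors. The probability that some ball receives more than $K$ records is at most
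$$CM(nA\epsilon^d)^{K+1}\le Cn^{1-\gamma K}\le C/n.$$
Otherwise every ball has an empty shell. The records inside its first empty shell have no edges to any other record. The graphs of these inner groups are conditionally independent, and by Lemma 3 each has the same law under both priors. The remaining records lie outside the cores. They are conditionally independent of the inner groups, and their law does not depend on the prior. Thus the two laws of $G$ are within $C/n$ in total variation. $\square$

*Proof of Theorem 2(iii):* We use a smooth step-isometry in the sense of Bonato and Janssen (2011). Put $a:=c_1\epsilon^\alpha$, $\theta:=2\pi x^{(1)}/\epsilon$, and
$$\phi(x):=x+\frac{a\epsilon}{2\pi}(\sin\theta,0,\dots,0).$$
The Jacobian is $J=1+a\cos\theta$. In the first coordinate $\phi$ is strictly increasing and commutes with translation by $\epsilon$. So it preserves $\epsilon$-closeness for the maximum distance in both directions. Therefore $p_0$ and $p:=(p_0\circ\phi)J$, the density of $\phi^{-1}(X)$ for $X\sim p_0$, give the same law of $G$.

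The derivatives of $p-p_0$ of order $j\le2$ are $O(a\epsilon^{-j})$, so $p\in\mathcal H$ for small $c_1$. By a change of variables,
$$\int p^r-\int p_0^r=\int(p_0\circ\phi)^r(J^r-J)=(r-1)a\int p_0^r\cos\theta+\tbinom r2a^2\int p_0^r\cos^2\theta+O(a^3+a^2\epsilon).$$
Since $p_0$ is smooth with compact support, $\int p_0^r\cos\theta=O(\epsilon^3)=o(a)$ and $\int p_0^r\cos^2\theta\to\frac12\int p_0^r$ as $\epsilon\to0$. The difference is thus at least $c\epsilon^{2\alpha}$ for $\epsilon\le\epsilon_0$. $\square$

*Proof of Theorem 3:* Assertion (i) follows from Theorems 1 and 2(i).

For (ii), the upper bound is Theorem 1. Under (a) we have $(r-1)\alpha=\beta$, so Theorem 2(i) gives the lower bound. For $r\ge4$, add Theorem 2(iii) under (b) and Theorem 2(ii) under (c). If $n\epsilon^d\le n^{o(1)}$, use Theorem 2(ii) with arbitrarily small $\gamma$.

Balancing $\epsilon^\beta$ against $(n^r\epsilon^{d(r-1)})^{-1/2}$ gives (iii). $\square$

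*Proof of Theorem 4:* The lower bound is contained in Theorem 2(i). The upper bound uses a local form of the rigidity arguments of Beckman and Quarles (1953) and Benz and Berens (1987). Write $B(x,t)$ for a closed Euclidean ball.

A *configuration* consists of densities $p_X,p_Y\in\mathcal H$ and values $z_1,\dots,z_n$ of the records. Call it *typical* if both of the following hold:

- each sample's empirical measure is within $n^{-1/3}$ of its distribution on all balls and all symmetric differences of two balls;
- the average of $p_X^{r_1-1}p_Y^{r_2}$ over the $X$-records is within $n^{-1/3}$ of $q_{\mathbf r}$.

By the Vapnik–Chervonenkis and Chebyshev inequalities, the true configuration is typical with probability tending to one, uniformly over $\mathcal H$. Let $T(G)$ be the value of $q_{\mathbf r}$ for some typical configuration with graph $G$, or $0$ if there is none. As $T$ is bounded, it suffices to show that two typical configurations with the same graph satisfy
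$$|q_{\mathbf r}-q'_{\mathbf r}|\le C\epsilon^{(r-1)\alpha}+o(1)$$
uniformly. Primes refer to the second configuration.

Let $F:=p_X+p_Y$ and $\tau:=C_1\epsilon^\alpha$. If $C_1$ is large, the Hölder condition or (1) shows that $F(x)\ge\tau$ implies $F\ge F(x)/2$ on $B(x,20\epsilon)$. Call an index $i$ *light* if $F(z_i)\le4\tau$ and $F'(z_i')\le4\tau$, and *heavy* otherwise. Light indices contribute at most $(4\tau)^{r-1}$ to either average.

The integrals of $F$ over $B(z_i,\epsilon)$ and of $F'$ over $B(z_i',\epsilon)$ differ by $O(n^{-1/3})$, because the graphs agree. So for a heavy index and large $n$, each function is at least $\tau$ somewhere in its ball. It follows that $F\ge\tau/2$ on $B(z_i,19\epsilon)$ and $F'\ge\tau/2$ on $B(z_i',19\epsilon)$. It remains to prove that $p_X(z_i)-p_X'(z_i')\to0$ uniformly over heavy indices, and likewise for $p_Y$.

Take any sequence of such pairs of configurations and heavy indices, and translate so that $z_i=z_i'=0$. Pass to a subsequence along which the four densities converge locally uniformly and the sets $\{(z_j,z_j'):j\le n\}$ converge, in the Kuratowski sense, to a closed set $\Omega$. In both configurations the records become dense in $B(0,19\epsilon)$. Hence records converging to points of $B(0,10\epsilon)$ at distance less than $k\epsilon$ are eventually joined by a path with at most $k$ edges.

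In particular, each $x$ with $|x|<10\epsilon$ has a partner $x'$ with $(x,x')\in\Omega$, and every partner satisfies $|x'|\le10\epsilon$. The partner is unique. Otherwise two records would converge to the same point in the first configuration and to distinct points in the second. The fraction of records adjacent to exactly one of them would then tend to zero in the first and stay bounded away from zero in the second.

So $\Omega$ defines a map $\phi(x)=x'$ with $\phi(0)=0$. It is continuous, being bounded with closed graph. By the path argument and continuity, $|x-y|\le k\epsilon$ implies $|\phi(x)-\phi(y)|\le k\epsilon$ for every positive integer $k$. The same holds with the configurations exchanged. Thus $\phi$ is a homeomorphism of $B(0,9\epsilon)$ that preserves these inequalities in both directions.

An interior pair at distance $2\epsilon$ is a limit of pairs at greater distance, so its image is also at distance $2\epsilon$. The image of its midpoint is within $\epsilon$ of both image points, and is therefore their midpoint.

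Let $0<|y|\le2^{-k}\epsilon$, and choose a unit vector $e\perp y$, which is possible because $d\ge2$. Consider a pair $x,x+v$ with $v$ parallel to $y$ and $|v|\le\epsilon$. Either of the points
$$z=x+v/2\pm(\epsilon^2-|v|^2/4)^{1/2}e$$
is at distance $\epsilon$ from both members of the pair. Replace the pair by $2x-z$, $2(x+v)-z$. Its difference doubles, and by the midpoint property so does the difference of its images.

Start with the pair $0,y$ and repeat this step $k$ times. Choose the signs so that the midpoint of the pair stays within $\epsilon$ of $y/2$. All points used then lie in $B(0,4\epsilon)$. The last pair is $\epsilon$-close, so $2^k|\phi(y)|\le\epsilon$.

Hence $\phi$ maps $B(0,2^{-k}\epsilon)$ into itself, and records with $|z_j|\le2^{-k}\epsilon$ have $|z_j'|\le2^{-k}\epsilon+o(1)$. Counting $X$-records shows that the limiting density $p_X$ gives this ball no more mass than the limiting $p_X'$. Letting $k\to\infty$ yields $p_X(0)\le p_X'(0)$, and symmetry gives equality. Counting $Y$-records gives $p_Y(0)=p_Y'(0)$ in the same way. $\square$
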